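# The exact asymptotic approximate rank of convex Lipschitz functions

Claude

*Autonomous unpublished manuscript*

## Abstract

How many statistics of a label $\mathbf y\in[0,1]$ determine the expectation of every convex, 1-Lipschitz loss to within $\delta$? Gopalan, Okoroafor, Raghavendra, Shetty and Singhal studied this approximate rank in their work on omnipredictors for regression, and placed it between $\Omega(\delta^{-2/3})$ and $O(\delta^{-2/3}\log^3(1/\delta))$. Classical results on Kolmogorov widths remove the logarithms but leave a constant-factor gap.

We close the gap. The approximate rank is
$$\Big(\frac{4}{(3\pi^4)^{1/3}}+o(1)\Big)\,\delta^{-2/3}.$$
Equivalently, the Kolmogorov widths of the Sobolev class $W_1^2$ in the uniform norm are asymptotic to $\frac{4}{\sqrt3\,\pi^2}n^{-3/2}$. The construction combines an explicit $\pm1$-valued random process with a method for flattening the entries of a block matrix without changing its spectral distribution.

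## 1 Introduction

A forecast is often made before its use is known. Suppose that a utility publishes a forecast of tomorrow's load $\mathbf y\in[0,1]$. One reader pays for shortfalls, another pays for surpluses, and a third faces a tariff with several tiers. Each has a loss that is convex and Lipschitz in $\mathbf y$, and each wants to know the expected loss of every available action. The utility would like to serve all of them with one short list of numbers.

**Sufficient statistics and approximate rank.** Gopalan, Okoroafor, Raghavendra, Shetty and Singhal [GORSS24] take this list to be the expectations of fixed functions $s_1,\dots,s_n$. The list suffices if every loss, viewed as a function of the label, is uniformly close to the span of $1,s_1,\dots,s_n$. They show that a calibrated and multiaccurate predictor of these statistics is an omnipredictor. Their key technical result concerns the least possible $n$ for the class $\mathcal F_{\rm cvx}$ of convex 1-Lipschitz functions on $[0,1]$. At accuracy $\delta$, this number is denoted $\dim_\delta(\mathcal F_{\rm cvx})$.

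**Known bounds.** Theorem 2.2 of [GORSS24] states that
$$\Omega(\delta^{-2/3})\le \dim_\delta(\mathcal F_{\rm cvx})\le O\big(\delta^{-2/3}\log^3(1/\delta)\big).$$
The same question has an older form. Let $W_1^2$ be the class of functions on $[0,1]$ with $f'$ absolutely continuous and $\|f''\|_1\le1$. Its Kolmogorov width $d_n(W_1^2,C)$ is the least uniform error with which an $n$-dimensional subspace of $C[0,1]$ approximates the class. Gluskin [Glu74] proved that this width has order $n^{-3/2}$, which gives $\dim_\delta(\mathcal F_{\rm cvx})=\Theta(\delta^{-2/3})$. To our knowledge this is the best previous result, and it was not known whether $\delta^{2/3}\dim_\delta(\mathcal F_{\rm cvx})$ converges.

### 1.1 The exact constant

We prove in Theorem 2.2 that
$$\lim_{\delta\to0}\delta^{2/3}\dim_\delta(\mathcal F_{\rm cvx})=c_\star:=\frac4{(3\pi^4)^{1/3}}=0.6027\ldots$$
The lower bound persists when expected losses may be computed from the statistics by arbitrary nonlinear rules. We also obtain exact asymptotics for ReLU and quantile losses, and for the Kolmogorov and linear widths of $W_1^2$.

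The result concerns the number of statistics. The construction passes through very large auxiliary matrices, so it gives no useful rate of convergence for the upper bound, and we do not claim a faster learning algorithm.

### 1.2 Overview of technical contributions

We first describe the argument informally. The problem is to approximate the kernel $|y-t|$ entrywise by a kernel of low rank.

**Where the error should go.** Cut $[0,1]$ into $v$ intervals. Up to a term of negligible rank, the kernel is block diagonal with circulant blocks. At frequency $j$ it is therefore a multiple $\sigma_jI_v$ of the identity, with $\sigma_j\propto j^{-2}$. An off-diagonal perturbation with squared Frobenius norm $\tau_jv$ can reduce the rank of this matrix to about $v\sigma_j^2/(\sigma_j^2+\tau_j)$. For a fixed total $\sum_j\tau_j$, the best allocation is a rescaling of
$$S(\xi)=\tfrac34\big(\xi^{-2}-\xi^{-4}\big)\,\mathbf 1[|\xi|>1].\tag{1}$$
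This calculation suggests the constant $c_\star$, but it controls only the mean square of the error. To attain the same constant in the uniform norm, the error must be close to $\pm\delta$ at almost every point.

**Signs with the right spectrum.** We therefore need a $\pm1$-valued signal with power spectrum $S$. The tail $\xi^{-2}$ is the one produced by jumps, so there is no immediate obstruction. We realize $S$ exactly by mixing square waves with waves that change sign three times per half period.

**Low rank at all frequencies at once.** Filling the off-diagonal blocks with independent copies of this signal would not give the required drop in rank. We instead start from a matrix with the right rank and the right second moments. We then take many copies of it and change basis until its blocks become signs. The main difficulty is that different blocks in one row need different changes of basis. We overcome it by adapting Vaidman's protocol for nonlocal quantum measurements [Vai03], in a form that uses only linear algebra.

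### 1.3 Organization

Section 2 proves the main theorem, assuming a theorem about circulant matrices and a lemma about random signs. Section 3 gives applications. Section 4 proves the circulant theorem, and Section 5 discusses related work. The lemma about signs is proved in Appendix A.

## 2 Optimal uniform approximations to convex functions

**Definition 2.1.** For a family $\mathcal F$ of functions on $[0,1]$, let $\dim_\delta(\mathcal F)$ be the least $n$ for which there are $s_1,\dots,s_n:[0,1]\to[-1,1]$ such that each $f\in\mathcal F$ is within uniform distance $\delta$ of $\operatorname{span}(1,s_1,\dots,s_n)$.

For a real matrix or kernel $A$, let $\operatorname{rank}_\delta(A)$ be the least $n$ such that $|A(y,t)-\sum_{i\le n}f_i(y)g_i(t)|\le\delta$ everywhere, for some real functions $f_i,g_i$ with the $f_i$ bounded.

**Theorem 2.2.** As $\delta\to0$,
$$c_\star\delta^{-2/3}-O(\delta^{-1/3})\le\dim_\delta(\mathcal F_{\rm cvx})\le(c_\star+o(1))\,\delta^{-2/3}.$$

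Write $\chi(u)=\exp(2\pi\mathrm iu)$. For $w\in\mathbb R^{\mathbb Z_D}$, put $\hat w(j)=\frac1D\sum_uw(u)\chi(-ju/D)$. The circulant matrix $\operatorname{circ}(w)=(w(u-u'))_{u,u'}$ has eigenvalues $D\hat w(j)$.

We control lower-order errors with the following classical estimate.

**Fact 2.3** ([Kas77, GG84]). There is an absolute constant $C_0\ge1$ with the following property. For all $1\le r\le m$, some subspace of $\mathbb R^m$ of dimension at most $r$ is within $\ell_\infty$ distance $C_0\sqrt{\log(em/r)/r}\,\|z\|_2$ of every $z\in\mathbb R^m$.

### 2.1 Constructing a basis

**From convex functions to one kernel.** Let $K(y,t)=|y-t|$ on $[0,1]^2$.

**Lemma 2.4.** $\operatorname{rank}_\delta(K)-1\le\dim_\delta(\mathcal F_{\rm cvx})\le\operatorname{rank}_\delta(K)$.

*Proof.* Each $K(\cdot,t)$ lies in $\mathcal F_{\rm cvx}$, which gives the first inequality. Given $f\in\mathcal F_{\rm cvx}$, let $\mu$ be the probability measure on $[0,1]$ with $\mu[0,t]=(1+f'_+(t))/2$ for $t<1$. Comparing derivatives shows that $f-\int K(\cdot,t)\,d\mu(t)$ is constant. The functions within distance $\delta$ of a finite-dimensional subspace form a closed convex set, so the second inequality follows. ∎

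**From the kernel to circulant blocks.** Let $\beta$ be the 1-periodic Bernoulli function
$$\beta(u)=\sum_{j\in\mathbb Z}\sigma_j\chi(ju),\qquad \sigma_0=0,\quad\sigma_j=\frac1{2\pi^2j^2}\ \ (j\ne0).$$
It equals $u^2-|u|+\frac16$ for $|u|\le1$. Define $\beta_D\in\mathbb R^{\mathbb Z_D}$ by $\beta_D(u)=\beta(u/D)$.

**Lemma 2.5.** There is an absolute constant $C_1$ such that, for all integers $v,D\ge1$ and all $\varepsilon>0$,
$$\operatorname{rank}_{\delta}(K)\le\operatorname{rank}_\varepsilon\big(I_v\otimes\operatorname{circ}(\beta_D)\big)+5v+2,\qquad\text{where }\ \delta=\frac\varepsilon v+\frac{C_1\sqrt{\log 2D}}{Dv^{3/2}}.$$
The functions $f_i,g_i$ in this approximation can be taken continuous.

*Proof.* Let $m=vD$ and $G_m=(|i-i'|/m)_{0\le i,i'<m}$. Each row of $G_m+\frac1vI_v\otimes\operatorname{circ}(\beta_D)$ is a polynomial of degree at most 2 on each of the $v$ blocks. This matrix therefore has rank at most $3v$. Adding the row and column with index $m$ costs rank at most 2.

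Let $K_m$ be the piecewise bilinear interpolant of $K$ on the grid of mesh $1/m$. Bilinear interpolation increases neither rank nor uniform error. Hence
$$\operatorname{rank}_{\varepsilon/v}(K_m)\le\operatorname{rank}_\varepsilon\big(I_v\otimes\operatorname{circ}(\beta_D)\big)+3v+2.$$

The difference $K_m-K$ vanishes outside the diagonal cells. On a diagonal cell, in local coordinates $y,t\in[0,1]$, it equals $\frac2m(\min(y,t)-yt)$. Parseval's identity in the Haar basis, applied to $\mathbf 1_{[0,y]}$ and $\mathbf 1_{[0,t]}$, gives
$$(K_m-K)(y,t)=\frac1{2m}\sum_{l\ge0}2^{-l}\sum_{i=1}^{m2^l}\Lambda_{l,i}(y)\Lambda_{l,i}(t).$$
Here $\Lambda_{l,i}$ is the tent of height 1 on the $i$th interval of length $1/(m2^l)$.

The coefficient matrix at level $l$ is the identity of order $m2^l$. Approximate it with rank $r_l=\lfloor v2^{-l}\rfloor$, using Fact 2.3 if $r_l\ge1$ and the zero matrix otherwise. In both cases the entrywise error is at most
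$$C_0\sqrt{2^{l+1}\log(2eD4^l)/v}.$$
At most one tent per level is nonzero at any point, so the same bound holds for the corresponding kernels. The ranks sum to at most $2v$, and the weighted errors sum to $O(\sqrt{\log 2D}/(m\sqrt v))$. ∎

**From circulant blocks to random signs.** The next theorem, proved in Section 4, turns a distribution on sign vectors into a low-rank approximation.

**Theorem 2.6.** Let $D$ be odd, let $c\in\mathbb R^{\mathbb Z_D}$ satisfy $c(-u)=c(u)$, and let $\gamma>0$. Let $\mathbf z\in\{\pm1\}^{\mathbb Z_D}$ be a random vector with shift-invariant law, such that $p_j:=\mathbb E|\hat{\mathbf z}(j)|^2>0$ for all $j$. Put
$$\rho=\sum_{j\in\mathbb Z_D}\frac{\hat c(j)^2}{\hat c(j)^2+\gamma^2p_j}.$$
Then for every $\eta>0$ and all sufficiently large $v$,
$$\operatorname{rank}_{(1+\eta)\gamma/\sqrt v}\big(I_v\otimes\operatorname{circ}(c)\big)\le(\rho+\eta)v.$$

**Choosing the signs.** We sample $\mathbf z$ from the following process, which is constructed in Appendix A.

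**Lemma 2.7.** There is a jointly measurable random process $\mathbf Z:\mathbb R\to\{\pm1\}$ with
$$\mathbb E\,\mathbf Z(x)\mathbf Z(x')=\int S(\xi)e^{\mathrm i\xi(x-x')}\,d\xi,$$
where $S$ is given by (1).

**Lemma 2.8.** Fix $\eta>0$, let $J$ be a sufficiently large integer, and put $\gamma=(3\pi^4J^3)^{-1/2}$. For every odd $D$, there is a random vector $\mathbf z$ as in Theorem 2.6 for which $c=\beta_D$ gives $\rho\le(4+\eta)J$.

*Proof.* For $j\in\mathbb Z$, let
$$\tilde p_j=\mathbb E\Big|\int_0^1\mathbf Z(2\pi Ju)\chi(-ju)\,du\Big|^2=\frac1J\int S\Big(\frac{j+w}J\Big)\Big(\frac{\sin\pi w}{\pi w}\Big)^2dw>0.$$
The last factor integrates to 1, and $S$ is bounded and uniformly continuous. So $J\tilde p_j-S(j/J)\to0$ uniformly in $j$ as $J\to\infty$. Restricting the integral to $|w|\le1$ also gives $J\tilde p_j=\Omega((J/j)^2)$ for $|j|\ge3J$. By dominated convergence,
$$\frac1J\sum_{j\ne0}\frac{\sigma_j^2}{\sigma_j^2+\gamma^2\tilde p_j}=\frac1J\sum_{j\ne0}\frac1{1+\frac43(j/J)^4J\tilde p_j}\longrightarrow\int\min(1,\xi^{-2})\,d\xi=4.\tag{2}$$

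Let $\mathbf U$ be uniform on $[0,1)$ and independent of $\mathbf Z$. Set $\mathbf z(u)=\mathbf Z(2\pi J\{\mathbf U+u/D\})$, where braces denote the fractional part. This law is shift-invariant, and Parseval's identity gives $\mathbb E\,\mathbf z(u)\mathbf z(u')=\sum_j\tilde p_j\chi(j(u-u')/D)$. Thus
$$p_j=\sum_{j'\equiv j\ (D)}\tilde p_{j'},\qquad\hat\beta_D(j)=\sum_{j'\equiv j\ (D)}\sigma_{j'}.$$
By Cauchy–Schwarz, $\hat\beta_D(j)^2/p_j\le\sum_{j'\equiv j}\sigma_{j'}^2/\tilde p_{j'}$. The function $x/(x+\gamma^2)$ is increasing and subadditive on $[0,\infty)$. Hence $\rho/J$ is at most the left side of (2). ∎

**Putting things together.**

*Proof of the upper bound in Theorem 2.2.* Fix $\eta\in(0,1)$. Take $J\ge6/\eta$ and $\gamma$ as in Lemma 2.8, and then an odd $D$ with $C_1\sqrt{\log2D}/D\le\eta\gamma$. By Theorem 2.6 and Lemma 2.5, for all large $v$ the kernel $K$ has an approximation with
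$$\text{rank}\le(4+2\eta)Jv+2,\qquad\text{error}\le(1+2\eta)\gamma v^{-3/2}.$$
Choose $v=\lceil((1+2\eta)\gamma/\delta)^{2/3}\rceil$. Since $J\gamma^{2/3}=(3\pi^4)^{-1/3}$,
$$\limsup_{\delta\to0}\delta^{2/3}\operatorname{rank}_\delta(K)\le(4+2\eta)(1+2\eta)^{2/3}(3\pi^4)^{-1/3}.$$
Let $\eta\to0$ and apply Lemma 2.4. ∎

### 2.2 The matching lower bound

We prove the lower bound on a finite grid. By Lemma 2.4, this completes the proof of Theorem 2.2.

**Theorem 2.9.** For all small $\delta>0$ and all $m\ge m_0(\delta)$, the matrix $G_m=(|i-i'|/m)_{0\le i,i'<m}$ satisfies
$$\operatorname{rank}_\delta(G_m)\ge c_\star\delta^{-2/3}-O(\delta^{-1/3}).$$

*Proof.* Put
$$J=(3\pi^4\delta^2)^{-1/3},\qquad\phi(\xi)=\min(1,\xi^{-2}),\qquad\kappa(u)=\sum_j\phi(j/J)\chi(ju).$$
With norms taken on $[0,1]$, we have
$$\kappa(0)=4J+O(1),\qquad\|\kappa\|_2^2=\tfrac83J+O(1),\qquad\|\kappa\|_1\le5.\tag{3}$$
The first two estimates compare monotone sums with integrals. For the third, write $\phi=(\phi+\psi)-\psi$ with $\psi(\xi)=2(1-|\xi|)_+$. Both terms are even, convex on $[0,\infty)$, and tend to zero. The trigonometric series with such coefficients are nonnegative [Zyg59, Ch. V, Theorem 1.5]. Their $L_1$ norms are therefore their constant terms, 3 and 2.

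Define $m\times m$ matrices
$$\Phi_{ii'}=\frac1m\kappa\Big(\frac{i-i'}m\Big),\qquad B_{ii'}=\frac1m\Big(1+2\pi^2J^2\beta\Big(\frac{i-i'}m\Big)\Big).$$
The function $1+2\pi^2J^2\beta-\kappa$ has nonnegative Fourier coefficients, so $B\succeq\Phi$.

Let $n=\operatorname{rank}_\delta(G_m)$ and $\Delta=2\pi^2J^2\delta$, so that $\Delta^2=\frac43J$. Since $\beta(u)+|u|$ is quadratic on $[-1,1]$, there is a matrix $E$ with $|E_{ii'}|\le\Delta/m$ and $\operatorname{rank}(B+E)\le n+3$. Every unit vector $x\in\ker(B+E)$ satisfies
$$x^T(I-\Phi-E)x=x^T(I+B-\Phi)x\ge1.$$
Hence $\|I-\Phi-E\|_F^2\ge m-n-3$. Expanding the square gives
$$n+3\ge2\operatorname{tr}\Phi-\|\Phi\|_F^2-\|E\|_F^2+2\operatorname{tr}E-2\langle\Phi,E\rangle.$$

Now $\operatorname{tr}\Phi=\kappa(0)$, $\|E\|_F\le\Delta$ and $|\operatorname{tr}E|\le\Delta$. Since $\kappa$ is continuous, as $m\to\infty$ we have $\|\Phi\|_F^2\to\|\kappa\|_2^2$ and $|\langle\Phi,E\rangle|\le\Delta(\|\kappa\|_1+o(1))$. By (3),
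$$n\ge8J-\tfrac83J-\tfrac43J-O(\sqrt J)=4J-O(\sqrt J).\qquad∎$$

## 3 Main applications

### 3.1 Sufficient statistics with arbitrary decoding

**Corollary 3.1.** Let $n(\delta)$ be the least $n$ for which there are $s:[0,1]\to[-1,1]^n$ and arbitrary functions $R_f:\mathbb R^n\to\mathbb R$ such that
$$|R_f(\mathbb E\,s(\mathbf y))-\mathbb E f(\mathbf y)|\le\delta$$
for all $f\in\mathcal F_{\rm cvx}$ and all finitely supported laws of $\mathbf y$. Then $n(\delta)\sim c_\star\delta^{-2/3}$.

*Proof.* The upper bound follows from Theorem 2.2, with affine $R_f$.

For the lower bound, suppose that on some finite grid a function $f\in\mathcal F_{\rm cvx}$ has distance more than $\delta$ from $\operatorname{span}(1,s_1,\dots,s_n)$. By $\ell_1$–$\ell_\infty$ duality, some signed measure $\nu$ on the grid has $\|\nu\|_1=1$, annihilates this span, and satisfies $\int f\,d\nu>\delta$. The probability distributions $2\nu^+$ and $2\nu^-$ then have equal statistics, while their expectations of $f$ differ by more than $2\delta$. This is impossible. So $\operatorname{rank}_\delta(G_m)\le n+1$ for every $m$, and Theorem 2.9 applies. ∎

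### 3.2 Piecewise linear losses and Sobolev widths

**Corollary 3.2.** The ReLU family $\{(y-t)_+\}_{t\in[0,1]}$ has approximate dimension $(c_\star+o(1))(2\delta)^{-2/3}$. The same holds for the quantile losses $\{\tau(y-t)_++(1-\tau)(t-y)_+\}_{t,\tau\in[0,1]}$.

*Proof.* Each function is $\frac12|y-t|$ plus an affine function of $y$. ∎

**Corollary 3.3.** As $n\to\infty$,
$$d_n(W_1^2,C)\sim\frac4{\sqrt3\,\pi^2}\,n^{-3/2}.$$
The same holds for the linear width, where the approximation must be given by a linear operator of rank at most $n$.

*Proof.* Each $\frac12K(\cdot,t)$ is a uniform limit of functions in $W_1^2$. This gives the lower bound $(\frac12+o(1))(c_\star/n)^{3/2}$. Conversely, every $f\in W_1^2$ is an affine function plus $\frac12\int K(\cdot,t)f''(t)\,dt$. Replacing $K$ by the continuous approximation of Section 2.1 gives a linear method with matching error. ∎

## 4 Low-rank approximation of circulant blocks

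This section proves Theorem 2.6. After dividing $c$ by $\gamma$, we may assume $\gamma=1$. Put $\Sigma=\mathbb E\,\mathbf z\mathbf z^T$.

**Arrays and lifts.** An *array* of order $N$ is an $N\times N$ matrix $M$ with entries in $\mathbb R^{\mathbb Z_D}$ such that $M_{q'q}(u)=M_{qq'}(-u)$. We write $[M]$ for the real $ND\times ND$ matrix with blocks $\operatorname{circ}(M_{qq'})$.

The size of an entry $w$ is $|w|=(\frac1D\sum_uw(u)^2)^{1/2}$. An entry is *flat* if it is a real multiple, possibly zero, of a sign vector. In that case $|w|=\|w\|_\infty$. The *energy* of a set of entries is the sum of their squared sizes divided by $N$.

Real matrices act on arrays separately in each coordinate $u$. A *lift* of $M$ is an array $O(M\otimes I_L)O^T$ with $O$ orthogonal. A lift of a lift is a lift. Lifts preserve the total energy and the *relative rank*
$$\frac1N\operatorname{rank}\big(I_N\otimes\operatorname{circ}(c)+[M]\big).$$

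**Combinatorial tools.** A *Hadamard matrix* of order $h$ is an orthogonal matrix with entries $\pm h^{-1/2}$. Products of Hadamard orders are Hadamard orders. By Paley's construction [Pal33], $p+1$ is a Hadamard order for each prime $p\equiv3\pmod4$. The prime number theorem in arithmetic progressions then gives two facts:

- Every positive integer divides arbitrarily large Hadamard orders.
- The least Hadamard order that is at least $x$ is $(1+o(1))x$.

**Fact 4.1** (Wilson [Wil76]). Let $\Gamma$ be a simple graph with at least one edge. Suppose $w$ is sufficiently large, the number of edges of $\Gamma$ divides $\binom w2$, and the greatest common divisor of its degrees divides $w-1$. Then the edges of the complete graph on $w$ vertices can be partitioned into copies of $\Gamma$.

### 4.1 An array with the right rank

**Lemma 4.2.** For every $\varepsilon>0$ there is an array $M$, of some order $N$, with zero diagonal, relative rank at most $\rho+\varepsilon$, and
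$$\frac1N\sum_{q,q'}M_{qq'}M_{qq'}^T=\Sigma.\tag{4}$$

*Proof.* Let $H$ be a Hadamard matrix of large order $k$. For $j\in\mathbb Z_D$, put
$$r_j=\max\Big(2,\Big\lceil\frac{k\,\hat c(j)^2}{\hat c(j)^2+p_j}\Big\rceil\Big).$$
Choose $\lambda_j\in\mathbb R^k$ supported on $r_j$ coordinates, with sum $k\hat c(j)$ and squared norm $k(\hat c(j)^2+p_j)$. This is possible because $r_j\ge2$ and the least squared norm compatible with the given sum is $k^2\hat c(j)^2/r_j$. We take $\lambda_{-j}=\lambda_j$. The real symmetric matrix
$$T_j=H\operatorname{diag}(\lambda_j)H^T-\hat c(j)I$$
has zero diagonal and $\|T_j\|_F^2=kp_j$.

For $q\in[k]$, choose independent uniform phases $\zeta_{q,0}\in\{\pm1\}$ and $\zeta_{q,j}\in\{\pm1,\pm\mathrm i\}$ for $1\le j\le(D-1)/2$. Set $\zeta_{q,-j}=\overline{\zeta_{q,j}}$. Define an array $M^\zeta$ by
$$\widehat{M^\zeta_{qq'}}(j)=\zeta_{q,j}\overline{\zeta_{q',j}}\,T_j(q,q').$$
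Diagonalizing the circulants shows that its relative rank is at most $\sum_jr_j/k\le\rho+2D/k$. Averaging over the phases gives
$$\mathbb E_\zeta\frac1k\sum_{q,q'}\widehat{M^\zeta_{qq'}}(j)\,\overline{\widehat{M^\zeta_{qq'}}(j')}=p_j\mathbf 1[j=j'].$$
By shift invariance, the right side equals $\mathbb E\,\hat{\mathbf z}(j)\overline{\hat{\mathbf z}(j')}$. So we may take $M$ to be the direct sum of the $M^\zeta$ over all choices of $\zeta$. ∎

Taking traces in (4) shows that $M$ has energy 1.

### 4.2 Making the entries flat

For a Euclidean space $F$, equip $\operatorname{Hom}(F,\mathbb R^L)$ with the trace inner product. Any orthonormal bases $\mathcal X$ of $\operatorname{Hom}(F,\mathbb R^L)$ and $\mathcal Y$ of $F$ satisfy
$$\sum_{x\in\mathcal X,\,y\in\mathcal Y}(xy)(xy)^T=(\dim F)\,I_L,\tag{5}$$
because the sum does not depend on the bases. Given an orthogonal $L\times L$ matrix $W$, call $(x,y)$ *good for $W$* if $xy$ is a scalar multiple of a column of $W$, and *bad* otherwise.

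The next lemma says that a single basis $\mathcal X$ can serve every $W$. Its proof is a real, linear-algebraic version of Vaidman's repeated teleportation [Vai03].

**Lemma 4.3.** Let $L\ge2$ be a Hadamard order and let $\theta>0$. There are a space $F$, whose dimension is a power of $L$, and an orthonormal basis $\mathcal X$ of $\operatorname{Hom}(F,\mathbb R^L)$ with the following property. For every orthogonal $W$, some orthonormal basis $\mathcal Y_W$ of $F$ satisfies
$$\sum_{(x,y)\in\mathcal X\times\mathcal Y_W\text{ bad for }W}(xy)(xy)^T\preceq\theta(\dim F)\,I_L.$$

*Proof.* By (5), $F=\mathbb R$ works for $\theta=1$. It suffices to pass from $\theta$ to $(1-L^{-2})\theta$.

There is a set $\mathcal P$ of $L^2$ signed permutation matrices that contains $I$ and is pairwise orthogonal in the trace inner product. To obtain it, take a Hadamard matrix whose first row is positive. Use the signs in each row as a diagonal matrix, and multiply these by all cyclic shifts.

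Given $F,\mathcal X,\mathcal Y_W$ for $\theta$, put
$$G=\bigotimes_{R\in\mathcal P\setminus\{I\}}F,\qquad F'=\mathbb R^{L\times L}\otimes G.$$
For each $P\in\mathcal P$ we define an orthonormal basis $\mathcal X^P$ of $\operatorname{Hom}(G,\mathbb R^L)$. The basis $\mathcal X^I$ consists of matrix units. For $P\ne I$, the basis $\mathcal X^P$ consists of the maps
$$\bigotimes_Ry_R\ \longmapsto\ (xy_P)\prod_{R\ne I,P}\langle f_R,y_R\rangle,$$
where $x\in\mathcal X$ and each $f_R$ ranges over a fixed orthonormal basis of $F$.

Let $\mathcal X'$ consist of the maps
$$x'_{P,z}:A\otimes g\longmapsto L^{-1/2}PA\,z(g),\qquad P\in\mathcal P,\ z\in\mathcal X^P.$$
Summing over matrix units $A$ gives $\langle x'_{P,z},x'_{P',z'}\rangle=L^{-1}\operatorname{tr}(P^TP')\langle z,z'\rangle$. There are $L\dim F'$ of these maps, so $\mathcal X'$ is an orthonormal basis.

For orthogonal $W$, let $\mathcal Y'_W$ consist of the vectors
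$$y'=L^{-1/2}WQ\otimes\bigotimes_Ry_R,\qquad Q\in\mathcal P,\quad y_R\in\mathcal Y_{(RWQ)^TW}.$$
This is an orthonormal basis of $F'$, and
$$x'_{P,z}\,y'=L^{-1}PWQ\;z\Big(\bigotimes_Ry_R\Big).$$

If $P=I$, then $z(\cdot)$ is a multiple of a coordinate vector, and so is $Qz(\cdot)$. The pair is therefore good for $W$.

If $P\ne I$, the pair is good for $W$ whenever $(x,y_P)$ is good for $(PWQ)^TW$. Each other factor $R$ contributes $\sum_{f_R,y_R}\langle f_R,y_R\rangle^2=\dim F$. So for fixed $P$ and $Q$, the sum over bad pairs is at most $L^{-2}\theta(\dim G)I_L$. There are $(L^2-1)L^2$ choices of $(P,Q)$, and the total is at most $(1-L^{-2})\theta(\dim F')I_L$. ∎

**Proposition 4.4.** Let $M$ have zero diagonal and satisfy (4). For every $\varepsilon>0$, it has a lift with zero diagonal whose non-flat entries have energy at most $\varepsilon$.

*Proof.* Let $N\ge2$ be the order of $M$. Every lift below has its indices divided into $N$ parts of a common size $L\ge2^D$, with $L$ a Hadamard order, and has zero diagonal blocks.

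View a column of a block as a real $L\times D$ matrix $C$. Call it *balanced* if $C^TC=\Sigma/(N-1)$. One balanced column has the rows
$$\sqrt{\Pr[\mathbf z=z]/(N-1)}\;z^T,\qquad z\in\{\pm1\}^{\mathbb Z_D},$$
padded with zero rows. Matrices of the same shape and with the same Gram matrix differ by an orthogonal transformation. So for each balanced $C$ there is an orthogonal $W$ such that all rows of $W^TC$ are flat.

*Balancing the columns.* Take a Hadamard matrix $H$ of order $L\ge2^D$ divisible by $N!$. Let $\pi_1,\dots,\pi_L$ list all permutations of $[N]$ equally often. The array with blocks
$$H\operatorname{diag}\big(M_{\pi_g(a)\pi_g(b)}\big)_{g\in[L]}H^T,\qquad a,b\in[N],$$
is a lift of $M$ with zero diagonal blocks. For $a\ne b$, every column of block $(a,b)$ has Gram matrix
$$\frac1L\sum_gM_{\pi_g(a)\pi_g(b)}M_{\pi_g(a)\pi_g(b)}^T=\frac\Sigma{N-1}.$$

*Processing the parts.* Put $\theta=\varepsilon/N$. We perform steps $a=1,\dots,N-1$, maintaining two properties after step $a$:

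1. All columns of blocks $(b,b')$ with $b\ne b'$ and $b,b'>a$ are balanced.
2. The non-flat entries in blocks $(b,b')$ with $\min(b,b')\le a$ have energy at most $a\theta$.

Both hold for $a=0$. At step $a$, write $M$ for the current array and $L$ for its part size. Take $F$ and $\mathcal X$ from Lemma 4.3. For an index $q$ outside part $a$, let $C_q=(M_{iq})_{i\in\text{part }a}$. If $q$ lies in a later part, choose an orthogonal $W_q$ such that $W_q^TC_q$ has flat rows. If $q$ lies in an earlier part, put $W_q=I$.

Express $M\otimes I_F$ in the following orthonormal basis. On part $a$, use $\mathcal X$, identifying $\mathbb R^L\otimes F$ with $\operatorname{Hom}(F,\mathbb R^L)$. On the other parts, use $e_q\otimes y$ for $y\in\mathcal Y_{W_q}$. The new part size $L\dim F$ is a Hadamard order, and the diagonal blocks remain zero. Up to symmetry, the other entries are
$$M'_{(q,y),(q',y')}=\langle y,y'\rangle M_{qq'},\qquad M'_{x,(q,y)}=\sum_{i\in\text{part }a}(xy)_i\,M_{iq}.$$

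Since $\sum_y\langle y,y'\rangle^2=1$, blocks not involving part $a$ keep their column Gram matrices and their non-flat energy. This gives property 1. In the blocks involving part $a$, there are three kinds of entries.

- If $(x,y)$ is good for $W_q$ and $q$ is in a later part, the entry is a multiple of a row of $W_q^TC_q$. It is therefore flat.
- If $(x,y)$ is good for $W_q$ and $q$ is in an earlier part, then $xy=\alpha e_i$ and the entry is $\alpha M_{iq}$. For fixed $i$ and $q$, the values $\alpha^2$ sum to at most $\dim F$ by (5). The order has also grown by the factor $\dim F$, so these entries do not increase the non-flat energy.
- By Lemma 4.3, for each $q$ the squared sizes of the entries from bad pairs sum to at most $\theta(\dim F)\sum_i|M_{iq}|^2$. Since $M$ has energy 1, all these entries and their mirror images have energy at most $\theta$.

This gives property 2. After step $N-1$, it covers every off-diagonal block. ∎

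### 4.3 Spreading the entries evenly

The flat entries may still have very different sizes. We first equalize the nonzero ones. We then spread them over the whole matrix, following the construction of Steiner equiangular tight frames [GS70, FMT12] with a general graph in place of a clique.

**Proposition 4.5.** Let $M$ be an array of order $N$ with zero diagonal, flat entries, and energy at most 1. Let $\varepsilon>0$. For all large $v$, there are an integer $L$ with $(1-\varepsilon)v\le NL\le v$ and a $v\times NL$ matrix $O$ with orthonormal columns such that every entry of $[O(M\otimes I_L)O^T]$ has absolute value at most $(1+\varepsilon)/\sqrt v$.

*Proof.* We may assume $M\ne0$. Call $e=\{q,q'\}$ an *edge* if $M_{qq'}\ne0$, and write $|M_e|$ for the size of that entry.

*Equalizing.* For a large real $X$, choose for each edge a Hadamard order $h_e$ with
$$X\le h_e|M_e|\le(1+\varepsilon/2)X.$$
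Label the factors of $(\mathbb R^{h_e})^{\otimes(N-1)}$ by the indices of $M$, with the two ends of $e$ sharing a factor. Let $V_{q,e}$ apply a fixed Hadamard matrix to the factor of $q$. Then $V_{q,e}V_{q',e}^T=I$ if $\{q,q'\}=e$. For every other pair $q\ne q'$, this product has entries in $\{0,\pm1/h_e\}$.

Put $V_q=\bigotimes_eV_{q,e}$. The lift with blocks $M_{qq'}V_qV_{q'}^T$ has flat entries and zero diagonal. Its nonzero entries in block $e$ have size $|M_e|h_e/\prod_{e'}h_{e'}$.

It suffices to prove the proposition for this lift. So assume that all nonzero entries of $M$ have size in $[\mu/(1+\varepsilon/2),\mu]$ for some $\mu$. Let $\Gamma$ be the graph on $[N]$ formed by the edges, and let $m$ be their number. The energy bound gives
$$\mu^2\le(1+\varepsilon/2)^2\frac N{2m}.\tag{6}$$

*Packing copies of $\Gamma$.* Place vertex $q$ at $2^q\in\mathbb Z_Q$, where $Q=2^{N+2}$. The differences $2^q-2^{q'}$ with $q\ne q'$ are distinct modulo $Q$, so the $Q$ translates of $\Gamma$ are edge-disjoint. Their union $\Gamma'$ is $2m$-regular, and each of its vertices belongs to $N$ translates.

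Apply Fact 4.1 to $\Gamma'$ with a large $w\equiv1\pmod{2mQ}$. We obtain injections $\iota_1,\dots,\iota_L:[N]\to[w]$ such that the images of $\Gamma$ partition the edges of the complete graph. Each vertex in $[w]$ lies in exactly $r=N(w-1)/(2m)$ of the sets $\iota_l([N])$. In particular, $NL=wr$.

*Spreading.* Let $h$ be the least Hadamard order with $h\ge r$, and divide $wh$ coordinates into $w$ groups of size $h$. For each $i\in[w]$, assign to the $r$ pairs $(q,l)$ with $\iota_l(q)=i$ distinct columns of a Hadamard matrix supported on group $i$. These are the columns of $O$.

In $O(M\otimes I_L)O^T$, entries within a group vanish. Two distinct groups are joined by exactly one edge of one copy of $\Gamma$, so each entry between them has the form $\pm M_{qq'}/h$. By (6), its coordinates have absolute value at most
$$\frac\mu r\le\frac{1+\varepsilon/2}{\sqrt{r(w-1)}}.$$
Given $v$, take the largest admissible $w$ with $wh\le v$, and pad $O$ with zero rows. The admissible $w$ form an arithmetic progression and $h/r\to1$. So both $wr/v$ and $r(w-1)/v$ tend to 1. ∎

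### 4.4 Proof of Theorem 2.6

Assume $\eta\le1$, and let $\varepsilon>0$ be small in terms of $D$ and $\eta$. Lemma 4.2 and Proposition 4.4 give an array $M=M_1+M_2$ of some order $N$, with zero diagonal and relative rank at most $\rho+\varepsilon$. Here $M_1$ keeps the flat entries and has energy at most 1, while $M_2$ keeps the others and has energy at most $\varepsilon$.

For large $v$, apply Proposition 4.5 to $M_1$. With the resulting $O$ and $L$, put $E_i=[O(M_i\otimes I_L)O^T]$ for $i=1,2$. Writing $C=\operatorname{circ}(c)$, we have
$$I_v\otimes C+E_1+E_2=(O\otimes I_D)\big(I_{NL}\otimes C+[M\otimes I_L]\big)(O\otimes I_D)^T+(I_v-OO^T)\otimes C.$$
The right side has rank at most $(\rho+\varepsilon+D\varepsilon)v$. The entries of $E_1$ have absolute value at most $(1+\varepsilon)/\sqrt v$.

It remains to remove $E_2$, which satisfies $\|E_2\|_F^2\le D^2\varepsilon v$. Let $r=\lfloor\eta v/4\rfloor$, and keep the $r$ longest rows of $E_2$ exactly. Every other row has Euclidean norm at most $\|E_2\|_F/\sqrt r$, and we approximate those rows using Fact 2.3. This approximates $E_2$ with rank at most $2r\le\eta v/2$ and entrywise error at most
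$$\frac{C_0D\sqrt{\varepsilon v\log(eDv/r)}}r=O_{D,\eta}\big(\sqrt{\varepsilon/v}\big).$$
For small enough $\varepsilon$, the total rank is at most $(\rho+\eta)v$ and the total error is at most $(1+\eta)/\sqrt v$. ∎

## 5 Further related work

**Omniprediction.** Omnipredictors were introduced in [GKRSW22]. Lu, Roth and Shi [LRS25] build on the bases of [GORSS24] to obtain polynomial sample complexity for Lipschitz losses. For convex losses they use the bound $O(\delta^{-2/3}\log^{4/3}(1/\delta))$ stated in Corollary 5.2 of [GORSS24]. Lemma 2.4 is a continuous version of the reduction to ReLU functions in that paper.

**Widths and approximate rank.** Ismagilov [Ism74] first showed that trigonometric polynomials of bounded degree are not optimal in order for the periodic class $W_1^2$. The correct order is due to Gluskin [Glu74], and Kashin [Kas77] treated general Sobolev classes. See [Tem25, Section 5] for this history, and [KMR18] for the link with approximate rank. The allocation of rank across dyadic levels in Lemma 2.5 is Maiorov's discretization method [Mai75]. Theorem 2.9 adapts the trace argument behind the Welch bound [Wel74], which also underlies Alon's lower bound for the identity matrix [Alo09].

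**Sign-valued processes.** The question of which covariances belong to $\pm1$-valued processes is classical; see [Mas72]. The use in Appendix A of three random gaps with a fixed sum was suggested by complete mixability [WW11].

## A Proof of Lemma 2.7

**Two kinds of waves.** A *wave* is a step function $w:\mathbb R\to\{\pm1\}$ with $w(x+\pi)=-w(x)$. Its Fourier coefficients $\hat w(j)=\frac1{2\pi}\int_0^{2\pi}w(x)e^{-\mathrm ijx}dx$ vanish for even $j$.

Let $w_\square$ be the square wave $\operatorname{sign}(\sin x)$, taken right-continuous. For $0<t<\pi/2$, let $w_t$ be the right-continuous wave with $w_t(0)=1$ whose sign changes in $[-\pi/2,\pi/2)$ occur at $-t,0,t$. For odd $j$, integration by parts gives
$$|\hat w_\square(j)|^2=\frac4{\pi^2j^2},\qquad|\hat w_t(j)|^2=\frac4{\pi^2j^2}(2\cos jt-1)^2.$$

**A distribution for $t$.** On $C[0,\pi/2]$, consider the map
$$g\longmapsto\frac\pi4\cos t+\frac14\Big(g\big(\tfrac t2\big)-g\big(\tfrac{\pi-t}2\big)\Big).$$
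It is a contraction with constant $1/2$, and it preserves the closed set of nonnegative nonincreasing functions. So it has a fixed point $g\ge0$. For odd $j\ge1$, a change of variables gives
$$\begin{aligned}
\int_0^{\pi/2}g(t)(4\cos jt-2\cos2jt)\,dt&=\int_0^{\pi/2}\Big(4g(t)-g\big(\tfrac t2\big)+g\big(\tfrac{\pi-t}2\big)\Big)\cos jt\,dt\\
&=\pi\int_0^{\pi/2}\cos t\cos jt\,dt=\frac{\pi^2}4\mathbf 1[j=1].
\end{aligned}$$
Since $(2\cos jt-1)^2=3-4\cos jt+2\cos2jt$, it follows that
$$\int_0^{\pi/2} g(t)|\hat w_t(j)|^2dt=\frac{12}{\pi^2j^2}\int g\ -\ \mathbf 1[j=1].\tag{7}$$
Sum (7) over odd $j\ge1$. Parseval's identity gives $\frac12\int g=\frac32\int g-1$, so $g$ is a probability density. Let $\mathbf t$ have this density.

**Mixing the periods.** For $0<u<1$, let $k(u)$ be the number of positive odd $j$ with $ju<1$. Then $|1-2k(u)u|\le u$. Define
$$b(u)=\tfrac34\big(u^2-(1-2k(u)u)^2\big)\ge0,\qquad a(u)=\tfrac{3\pi^2}4u(1-u)-3b(u).$$
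For $u\ge1/3$ we have $b(u)=\frac34(1-u)(3u-1)$, and for $u\le1/3$ we have $b(u)\le\frac34u^2$. In both cases $b(u)\le\frac32u(1-u)$. Since $3\pi^2/4>9/2$, it follows that $a(u)\ge0$.

Consider the finite measure on pairs $(w,u)$ that uses $w_\square$ with density $a(u)$ and $w_{\mathbf t}$ with density $b(u)$. To each pair associate the process
$$\mathbf Z(x)=w(x/u+\Theta),$$
where $\Theta$ is uniform on $[0,2\pi)$. Its spectral measure has mass $|\hat w(j)|^2$ at $j/u$, and total mass 1.

The mixture of these spectral measures is even and is carried by $\{|\xi|>1\}$. Write its positive half in the variable $h=1/\xi\in(0,1)$. Harmonic $j$ contributes at $h$ when $u=jh$, with Jacobian $j$. By (7), the density in $h$ is
$$\begin{aligned}
\sum_{j\ge1\text{ odd},\ jh<1}\frac4{\pi^2j}(a+3b)(jh)-b(h)&=3h\sum_{j\ge1\text{ odd},\ jh<1}(1-jh)-b(h)\\
&=\tfrac34\big(1-(1-2k(h)h)^2\big)-b(h)\\
&=\tfrac34(1-h^2).
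\end{aligned}$$
In the variable $\xi$, this is the density $S$ of (1). Finally, $\int S=1$, so the measure on pairs $(w,u)$ has total mass 1. Drawing $(w,u)$ from it gives the required process. ∎
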